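\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{epigraph}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Leb}{Leb}

\title{On the limit laws of $\alpha$-divergence generalized posteriors:\\ a short proof by level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Bernstein--von Mises-type theorems of Casado-Telletxea and Rivasplata for generalized posteriors regularized by an $\alpha$-divergence, under their assumptions and with their exact constants. We index candidate solutions by their peak height and integrate over level sets. The normalization equation then becomes an increasing scalar equation, which involves only the prior mass of the sublevel sets of the loss. One estimate of this mass, independent of $\alpha$, shows both that the equation has a root and where the root lies. The Student-$t$ limit ($\alpha<1$), the Pearson type-II limit ($\alpha>1$) and the classical Gaussian limit ($\alpha=1$) all follow from the same calculation.
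\end{abstract}

\tableofcontents

\section{Introduction}

\begingroup
\setlength{\epigraphwidth}{0.8\textwidth}
\setlength{\epigraphrule}{0pt}
\epigraph{\itshape After I have taken all the money out of my pocket I order the bills and coins according to identical values and then I pay the several heaps one after the other to the creditor. This is my integral.}{\footnotesize\textsc{Henri Lebesgue}, as quoted in \cite{SS08}}
\endgroup

The Bayesian posterior minimizes an expected loss plus a Kullback--Leibler (KL) penalty for departing from the prior. Generalized variational inference (GVI) allows other penalties \cite{KJD22}, and this choice remains visible in large samples. Casado-Telletxea and Rivasplata \cite{CR26} showed that an $\alpha$-divergence penalty in dimension $d$ gives a posterior of width $n^{-1/(2+d(\alpha-1))}$. Its limiting shape is a Student-$t$ law for $\alpha<1$ and a compactly supported Pearson type-II law for $\alpha>1$.

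The difficulty, compared with the KL case, is that the normalizer does not factor out of the density. It is defined by an integral equation, and it also sets the scale at which that integral should be examined. In this paper we evaluate the equation only at explicit trial values and let monotonicity locate the root. Sorting parameters by the value of the loss turns each evaluation into an integral over $(0,1)$, which is handled in the same way for every $\alpha$.

\subsection{Contributions and related work}

The results we reprove are Theorems 3.5 and 3.8 of \cite{CR26}, and the proofs given there are the only ones we know of. They adapt the approach of Miller \cite[Theorem~4]{Mil21} to Gibbs posteriors. For $\alpha<1$, and then again for $\alpha>1$, they construct the normalizer from the endpoint behaviour of the total mass, verify optimality, and show by contradiction that the implicit scale tends to zero. They then split the rescaled integral into a central part and a tail, estimate each part, and apply Scheff\'e's lemma.

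Explicit solutions for $f$-divergence penalties appear in \cite{Alq21,DEPP26,WN26}. Our verification of optimality is the usual pointwise minimization, stated in general form in \cite[Theorem~1]{WN26}. Monotonicity of the total mass is used for existence and uniqueness in \cite{CR26} and \cite[Proposition~3]{WN26}; here it also gives the asymptotics. Integration over level sets is classical. It underlies Abelian theorems for Laplace transforms \cite[Section~XIII.5]{Fel71}, nested sampling \cite{Ski06}, and the analysis of marginal likelihoods in singular models \cite{Wat09}. Related rearrangement methods give contraction rates for Gibbs posteriors in \cite{Mil26}. We keep the first and last steps of \cite{CR26}, namely the local comparison of the loss with a quadratic form and the use of Scheff\'e's lemma.

The work between those steps is simplified as follows:
\begin{enumerate}
\item \textbf{One limit for existence and scale.} The limit \eqref{eq:key} proves that the normalizer exists and identifies it to first order. It replaces the two endpoint analyses and the two arguments by contradiction.

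\item \textbf{No splitting of the posterior integral.} Our only estimate, Lemma \ref{lem:volume}, compares a sublevel set of the loss with two ellipsoids and does not involve the divergence. The tail estimates are replaced by the fact that a probability is at most one.

\item \textbf{One argument for all three regimes.} The total mass increases with the peak height for every $\alpha$, and points where the posterior vanishes need no separate treatment. The Gaussian case, which \cite{CR26} quotes from \cite{Mil21}, is proved along with the others.
\end{enumerate}

Section \ref{sec:prelim} sets up the problem and the level-set formula. Section \ref{sec:main} states the theorem and reads off the three regimes, Section \ref{sec:example} computes the constants in an example, and Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{app}. They rely only on calculus, Tonelli's theorem, dominated convergence and Scheff\'e's lemma.

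\section{Preliminaries}\label{sec:prelim}

\subsection{Generalized variational inference}

Let $\Pi$ be a probability measure on $\R^d$ with Lebesgue density $\pi$, let $\ell_n:\R^d\to\R$ be measurable losses, and fix $\alpha,\eta>0$. The generalized posterior $Q_n^\star$ is the minimizer of
\begin{equation}\label{eq:gvi}
\int\ell_n\,dQ+\frac{\eta}{n}\int f_\alpha\!\left(\frac{dQ}{d\Pi}\right)d\Pi,
\qquad
f_\alpha(t)=\frac{t^\alpha-\alpha t+\alpha-1}{\alpha(\alpha-1)},
\end{equation}
over probability measures $Q\ll\Pi$, where $f_1(t)=t\log t-t+1$. Each $f_\alpha$ is nonnegative and continuous on $[0,\infty)$, with $f_\alpha(0)=1/\alpha$ and $f_\alpha'(t)=\int_1^t w^{\alpha-2}\,dw$.

\subsection{Integration over level sets}

For $u\geq0$ and $y>0$, put
\[
K(u)=[1-(\alpha-1)u]_+^{1/(\alpha-1)},
\qquad
L(y)=-f_\alpha'(y)=\frac{1-y^{\alpha-1}}{\alpha-1},
\]
read as $e^{-u}$ and $\log(1/y)$ when $\alpha=1$. The function $K$ is continuous with values in $[0,1]$, and $L$ is strictly decreasing with $L(1)=0$. Directly from the definitions, for $u\geq 0$ and $y,t,M>0$,
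\begin{gather}
y<K(u)\iff u<L(y),\label{eq:inverse}\\
f_\alpha'(M)-f_\alpha'(t)=M^{\alpha-1}L(t/M).\label{eq:scaling}
\end{gather}
By \eqref{eq:inverse}, $K(u)=\int_0^1\mathbf 1\{u<L(y)\}\,dy$. Tonelli's theorem therefore gives the layer-cake formula
\begin{equation}\label{eq:cake}
\int K(g)\,d\mu=\int_0^1\mu\{g<L(y)\}\,dy
\end{equation}
for every $\sigma$-finite measure $\mu$ and measurable $g\geq0$.

\section{Main results}\label{sec:main}

We work under Assumptions 3.1--3.3 of \cite{CR26}, which come from \cite{Mil21}. As in those papers, the losses are deterministic. For random losses that satisfy the assumptions almost surely, the conclusions hold almost surely.

\begin{assumption}[Locally quadratic loss]\label{ass:quad}
For some points $\theta_n\to\theta_0$, symmetric matrices $H_n$ with positive definite limit $H_0$, and constants $\varepsilon_0,c_0>0$, the excess loss $\Delta_n=\ell_n-\ell_n(\theta_n)$ satisfies
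\[
\left|\Delta_n(\theta_n+h)-\tfrac12h^\top H_nh\right|\leq c_0\|h\|^3\qquad\text{whenever }\|h\|<\varepsilon_0.
\]
\end{assumption}

\begin{assumption}[Minimizer identifiability]\label{ass:ident}
We have $\liminf_n\inf_{\|h\|\geq\varepsilon}\Delta_n(\theta_n+h)>0$ for each $\varepsilon>0$.
\end{assumption}

\begin{assumption}[Prior regularity]\label{ass:prior}
We have $\pi(\theta)\to\pi(\theta_0)>0$ as $\theta\to\theta_0$.
\end{assumption}

We also impose the dimension condition of \cite{CR26}, which is automatic for $\alpha\geq1$:
\begin{equation}\label{eq:dim}
2+d(\alpha-1)>0.
\end{equation}
Write $b_\alpha=1/(2+d(\alpha-1))$, $z(x)=\frac12x^\top H_0x$ and $v=\pi(\theta_0)\Leb\{z<1\}$. By scaling, $\pi(\theta_0)\Leb\{z<u\}=vu^{d/2}$, so \eqref{eq:cake} gives
\begin{equation}\label{eq:C}
C_\alpha:=\pi(\theta_0)\int_{\R^d}K(z(x))\,dx=v\int_0^1L(y)^{d/2}\,dy\in(0,\infty).
\end{equation}
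The last integral is finite by \eqref{eq:dim}: on $(0,1)$ we have $L(y)\leq y^{\alpha-1}/(1-\alpha)$ if $\alpha<1$, and $L(y)\leq\log(1/y)$ otherwise.

Our candidate for $dQ_n^\star/d\Pi$ with peak height $M>0$ is
\begin{equation}\label{eq:candidate}
r_{n,M}(\theta)=M\,K\!\left(\frac{\Delta_n(\theta)}{s_n(M)^2}\right),
\qquad
s_n(M)=\sqrt{\frac{\eta M^{\alpha-1}}{n}}.
\end{equation}
Given its height and width, we expect its mass to be close to
\begin{equation}\label{eq:power}
C_\alpha M s_n(M)^d=C_\alpha(\eta/n)^{d/2}M^{1/(2b_\alpha)}.
\end{equation}
Define $m_n$ as the value of $M$ at which \eqref{eq:power} equals one. Substituting $m_n=C_\alpha^{-1}s_n(m_n)^{-d}$ in the definition of $s_n(m_n)$ gives
\begin{equation}\label{eq:trial}
s_n(m_n)=\left(C_\alpha^{1-\alpha}\eta/n\right)^{b_\alpha}\longrightarrow0.
\end{equation}

\begin{proposition}[Explicit solution and its height]\label{prop:solution}
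Let Assumptions \ref{ass:quad}--\ref{ass:prior} and \eqref{eq:dim} hold. For every large $n$, exactly one $M_n>0$ satisfies $\int r_{n,M_n}\,d\Pi=1$, and $dQ_n^\star=r_{n,M_n}\,d\Pi$ is the unique minimizer of \eqref{eq:gvi}. Moreover, $M_n/m_n\to1$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:quad}--\ref{ass:prior} and \eqref{eq:dim} hold, and put $s_n=s_n(M_n)$. Then:
\begin{enumerate}
\item[(1)] $M_ns_n^d\to C_\alpha^{-1}$ and $s_n\sim(C_\alpha^{1-\alpha}\eta/n)^{b_\alpha}$.
\item[(2)] The density $q_n$ of $(\theta-\theta_n)/s_n$ under $Q_n^\star$ converges in $L^1(\R^d)$ to
\[
q(x)=C_\alpha^{-1}\pi(\theta_0)\,K\!\left(\tfrac12x^\top H_0x\right).
\]
\end{enumerate}
\end{theorem}

To return to the notation of \cite{CR26} when $\alpha\neq1$, set $\delta_n=M_n^{\alpha-1}$. Then \eqref{eq:candidate} reads
\[
\frac{dQ_n^\star}{d\Pi}=\left[\delta_n-\frac{(\alpha-1)n}{\eta}\Delta_n\right]_+^{1/(\alpha-1)},
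\qquad s_n^2=\frac{\eta\delta_n}{n}.
\]
Since $M\mapsto M^{\alpha-1}$ is a bijection of $(0,\infty)$, $\delta_n$ is the unique normalizer of that paper, and $s_n$ and $q_n$ are exactly its scale and rescaled density.

\subsection{The $\alpha\in(0,1)$ case}

With $\kappa=1/(1-\alpha)$, condition \eqref{eq:dim} is $2\kappa>d$, and $M_n=\delta_n^{-\kappa}$. Theorem \ref{thm:main} becomes
\[
s_n^{2\kappa-d}(n/\eta)^\kappa=(M_ns_n^d)^{-1}\longrightarrow C_\alpha,
\qquad
q(x)\propto\left(1+\frac{1-\alpha}{2}x^\top H_0x\right)^{-\kappa},
\]
with $b_\alpha=\kappa/(2\kappa-d)$. This is the Student-$t$ limit of \cite[Theorem~3.5]{CR26}.

\subsection{The $\alpha>1$ case}

With $p=1/(\alpha-1)$ we have $M_n=\delta_n^p$, and Theorem \ref{thm:main} becomes
\[
s_n^{2p+d}(n/\eta)^p=M_ns_n^d\longrightarrow C_\alpha^{-1},
\qquad
q(x)\propto\left(1-\frac{1}{2p}x^\top H_0x\right)_+^p,
\]
with $b_\alpha=p/(2p+d)$. This is the Pearson type-II limit of \cite[Theorem~3.8]{CR26}.

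\subsection{The $\alpha=1$ case}

Here the width $s_n(M)=\sqrt{\eta/n}$ does not depend on the height, which is why the normalizer factors out. The measure $Q_n^\star$ is the Gibbs posterior. Part (1) is Laplace's approximation of $M_n^{-1}=\int e^{-n\Delta_n/\eta}\,d\Pi$, and part (2) is convergence to $\mathcal N(0,H_0^{-1})$, as in \cite[Theorem~4]{Mil21}.

\section{Example: intercept-only logistic regression}\label{sec:example}

Consider $\ell_n(\theta)=\log(1+e^\theta)-\widehat p_n\theta$, where $\widehat p_n$ is the mean of $n$ independent Bernoulli$(p_0)$ variables and $0<p_0<1$. Take $\eta=1$ and a continuous positive prior density. As in \cite[Section~4]{CR26}, the assumptions hold almost surely, with $\theta_0=\operatorname{logit}(p_0)$ and $H_0=p_0(1-p_0)$. The model and the prior affect the asymptotic width only through $v=2\pi(\theta_0)\sqrt{2/H_0}$, and \eqref{eq:C} gives the following values.
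\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
\alpha & L(y) & C_\alpha & \text{asymptotic width}\\ \hline
1/2 & 2(y^{-1/2}-1) & \sqrt2\,\Gamma(3/2)^2\,v & C_{1/2}^{1/3}\,n^{-2/3}\\
1 & \log(1/y) & \Gamma(3/2)\,v & n^{-1/2}\\
2 & 1-y & 2v/3 & C_2^{-1/3}\,n^{-1/3}
\end{array}
\]
A larger $\pi(\theta_0)$ lowers the height needed for unit mass. By \eqref{eq:candidate}, a lower height widens the posterior when $\alpha<1$ and narrows it when $\alpha>1$. This accounts for the opposite effects of the prior noted in \cite{CR26}.

\section{Conclusions and future work}\label{sec:concl}

The three regimes rest on one fact: the prior mass of $\{\Delta_n<u\}$ is asymptotic to $vu^{d/2}$. The divergence only determines how these sets are weighted, and the dimension condition expresses the integrability of $L^{d/2}$.

The proof uses the cubic remainder only through \eqref{eq:local}, and it uses $\eta$ only through $\eta/n\to0$. Theorem \ref{thm:main} therefore holds unchanged for a remainder that is $o(\|h\|^2)$ uniformly in $n$, and for any positive sequence $\eta_n=o(n)$. It would be interesting to apply the level-set approach to other $f$-divergences, where the exact scaling \eqref{eq:scaling} is lost, and to singular models, where the mass of the sublevel sets has other exponents and logarithmic factors.

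\newpage
\appendix
\section{Proofs for the main results}\label{app}

For $\|h\|<\varepsilon_0$, Assumption \ref{ass:quad} bounds $|\Delta_n(\theta_n+h)-z(h)|$ by $(\frac12\|H_n-H_0\|+c_0\|h\|)\|h\|^2$. Since $H_0$ is positive definite, this and Assumption \ref{ass:prior} give
\begin{equation}\label{eq:local}
\frac{\Delta_n(\theta_n+h)}{z(h)}\longrightarrow1,
\qquad
\frac{\pi(\theta_n+h)}{\pi(\theta_0)}\longrightarrow1,
\end{equation}
as $n\to\infty$ and $0\neq h\to0$ jointly.

\begin{lemma}\label{lem:volume}
Let Assumptions \ref{ass:quad}--\ref{ass:prior} hold, and put $V_n(u)=\Pi\{\Delta_n<u\}$. Then $V_n(u)/u^{d/2}\to v$ as $n\to\infty$ and $u\downarrow0$ jointly. Moreover, there is $A<\infty$ such that, for all large $n$, we have $\Delta_n\geq0$ and $0<V_n(u)\leq Au^{d/2}$ for every $u>0$.
\end{lemma}

\begin{proof}
Fix $\lambda>1$, and choose a ball $B$ about the origin on which both ratios in \eqref{eq:local} lie in $[1/\lambda,\lambda]$ for large $n$. By Assumption \ref{ass:ident}, there is $\rho>0$ such that, for large $n$, both $\Delta_n(\theta_n+h)$ and $z(h)$ are at least $\rho$ outside $B$. Hence $\Delta_n\geq0$ and, for $0<u\leq\rho$,
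\[
\{z<u/\lambda\}\subseteq\{h:\Delta_n(\theta_n+h)<u\}\subseteq\{z<\lambda u\}\cap B.
\]
Integrating $\pi(\theta_n+h)$ over these sets gives
\[
\lambda^{-1-d/2}\,v\leq V_n(u)/u^{d/2}\leq\lambda^{1+d/2}\,v\qquad(0<u\leq\rho).
\]
As $\lambda>1$ is arbitrary, the limit follows. For the bounds, take $\lambda=2$ and note that for $u>\rho$ we have $0<V_n(\rho)\leq V_n(u)\leq1\leq(u/\rho)^{d/2}$.
\end{proof}

From now on, $n$ is large enough for the last assertion of the lemma to apply.

\subsection*{Proof of Proposition \ref{prop:solution}}

\begin{proof}
Let $F_n(M)=\int r_{n,M}\,d\Pi$. This is continuous in $M$, because $K$ is bounded and continuous. By \eqref{eq:cake}, and then by \eqref{eq:scaling} with $t=My$,
\begin{equation}\label{eq:mass}
F_n(M)=M\int_0^1V_n\bigl(s_n(M)^2L(y)\bigr)\,dy
=\int_0^MV_n\Bigl(\frac\eta n\bigl[f_\alpha'(M)-f_\alpha'(t)\bigr]\Bigr)\,dt.
\end{equation}
The last integrand is positive and nondecreasing in $M$, so $F_n$ is strictly increasing.

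Fix $a>0$ and take $M=am_n$. Its width $\sigma_n:=s_n(am_n)=a^{(\alpha-1)/2}s_n(m_n)$ tends to zero by \eqref{eq:trial}, and $C_\alpha M\sigma_n^d=a^{1/(2b_\alpha)}$ by \eqref{eq:power}. Therefore
\begin{equation}\label{eq:key}
F_n(am_n)=\frac{a^{1/(2b_\alpha)}}{C_\alpha}\int_0^1\frac{V_n(\sigma_n^2L(y))}{\sigma_n^d}\,dy\longrightarrow a^{1/(2b_\alpha)}.
\end{equation}
Indeed, by Lemma \ref{lem:volume} the integrand tends to $vL(y)^{d/2}$ and is at most $AL(y)^{d/2}$, so \eqref{eq:C} and dominated convergence apply. Since $b_\alpha>0$, for each $\varepsilon\in(0,1)$ and all large $n$ we obtain
\[
F_n((1-\varepsilon)m_n)<1<F_n((1+\varepsilon)m_n).
\]
Thus $F_n(M)=1$ has exactly one root $M_n$ for large $n$, and $M_n/m_n\to1$.

It remains to verify optimality. For each $\theta$, consider on $[0,\infty)$ the function
\[
\phi_\theta(t)=\Delta_n(\theta)\,t+\frac\eta n\bigl[f_\alpha(t)-f_\alpha'(M_n)\,t\bigr].
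\]
By \eqref{eq:scaling}, $\phi_\theta'(t)=\Delta_n(\theta)-s_n(M_n)^2L(t/M_n)$ for $t>0$. This derivative is strictly increasing and, by \eqref{eq:inverse}, negative exactly when $t<r_{n,M_n}(\theta)$. Hence $r_{n,M_n}(\theta)$ is the unique minimizer of $\phi_\theta$. For any probability density $r=dQ/d\Pi$, the objective \eqref{eq:gvi} equals $\int\phi_\theta(r(\theta))\,d\Pi(\theta)$ plus a constant independent of $r$. The objective is at least $\ell_n(\theta_n)$, and it is finite at $r_{n,M_n}$ because $\min\phi_\theta\leq\phi_\theta(0)=\eta/(n\alpha)$. Integrating the pointwise inequality shows that $r_{n,M_n}$ is the only minimizer, up to $\Pi$-null sets.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
Since $M_n/m_n\to1$, we have
\[
C_\alpha M_ns_n^d=(M_n/m_n)^{1/(2b_\alpha)}\longrightarrow1,
\qquad
s_n/s_n(m_n)=(M_n/m_n)^{(\alpha-1)/2}\longrightarrow1.
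\]
Together with \eqref{eq:trial}, this is (1). In particular $s_n\to0$, so (1), \eqref{eq:local} and $z(s_nx)=s_n^2z(x)$ give, for every $x\neq0$,
\[
q_n(x)=M_ns_n^d\,\pi(\theta_n+s_nx)\,K\!\left(\frac{\Delta_n(\theta_n+s_nx)}{s_n^2}\right)\longrightarrow C_\alpha^{-1}\pi(\theta_0)K(z(x))=q(x).
\]
By \eqref{eq:C}, $q$ is a probability density. Probability densities that converge almost everywhere to a probability density converge in $L^1$ \cite{Sch47}, which proves (2).
\end{proof}

\begin{remark}
At the boundary $2\kappa=d$, where $\kappa=1/(1-\alpha)$, no limit theorem is stated in \cite{CR26}, but its Proposition 3.4 still gives existence of the solution. This also follows from \eqref{eq:mass}. We have $F_n(M)\leq M$, and monotone convergence gives $F_n(M)\uparrow\int_0^\infty V_n(\kappa\eta\,t^{-1/\kappa}/n)\,dt$ as $M\to\infty$. For large $n$, Lemma \ref{lem:volume} bounds this integrand below by a positive multiple of $1/t$ for large $t$, so the integral diverges and $F_n(M)=1$ has a root. The proofs of continuity, strict monotonicity and optimality above did not use \eqref{eq:dim}.
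\end{remark}

\end{document}
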